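\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{When does the optimal halfspace fit the sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random halfspace is to be estimated from correctly labeled examples. For
uniformly distributed data, Maurer showed that the halfspace with the least
expected error classifies every example correctly. We prove that in dimension
at least four the only data densities with this property are, up to sign, the
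linear images of the uniform one. For every other density the optimal
halfspace contradicts large samples with probability bounded away from zero,
and fitting the sample increases the error by a constant factor. For affine
halfspaces in dimension at least three, the Cauchy densities are the only ones
for which fitting the sample is optimal.
\end{abstract}

\section{Introduction}

Let $P$ be a probability measure with a density on the unit sphere
$\Sp^{n-1}$, and let
\[
\rho_P(w,u)=P\{x:\ip{w}{x}\ip{u}{x}<0\}
\]
be the probability that the halfspaces with normals $w$ and $u$ disagree. A
labeled sample confines an unknown normal to a convex cone $K$. The best
estimate of this normal minimizes the average $\rho_P$-distance to the points
of $K\cap\Sp^{n-1}$. When $P$ is uniform, $\rho_P$ is a multiple of the
geodesic distance, and Maurer \cite{Maurer} proved that the minimizer is
unique and lies in $K$. It may seem obvious that it lies in $K$, since every
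vector outside $K$ has been refuted by the sample. We ask for which $P$ this
is true.

Call $P$ \emph{elliptical} if the even part of its density is $Q^{-n/2}$ for a
positive definite quadratic form $Q$. Equivalently, up to sign, $P$ is the
law of the direction of a centered nondegenerate Gaussian vector. We will
prove that for $n\ge4$ the minimizer lies in $K$ for almost all samples if and
only if $P$ is elliptical. For any other density the failure persists as the
sample grows, and it affects the leading term of the error
(Theorem~\ref{main}). The density need not be continuous or positive, and the
answer is the same for all positive prior densities. For $n\le3$ the effect is
at most exponentially small in the sample size. We also give distributions for
which the optimal halfspace typically misclassifies a number of examples
proportional to $n$, and others for which it sometimes misclassifies all of
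them (Theorem~\ref{examples}).

The optimal halfspace is known as the Bayes point, and it is usually
approximated by a center of $K$ \cite{Watkin,Rujan,HGC}. Its position relative
to $K$ is discussed in \cite{BTG} for isotropic data in high dimension, where
it is found to lie inside $K$. We know of no treatment of the question for
general distributions. The closest geometric results concern medians of finite
sets in normed spaces. In a normed plane the convex hull always contains a
median \cite{WH}, and in higher dimensions this property characterizes inner
product spaces \cite{Durier,BFS}. Results of this kind go back to the
Blaschke--Kakutani characterization of ellipsoids by their planar shadow
boundaries \cite{Kakutani}, which suggested our approach. That theorem needs
all directions, and its local version \cite{IMN} needs an open set of them. A
sample supplies only directions in the support of $P$, which may be nowhere
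dense. Lemma~\ref{shadow} is a version for zonoids which covers this case.

\section{The cost of fitting the sample}

Let $\sigma$ be the uniform probability measure on $\Sp^{n-1}$, $n\ge2$, and
let $\tau$ be a probability measure whose density is positive almost
everywhere. The following experiment is the one in \cite{Maurer} when
$P=\tau=\sigma$.

\begin{enumerate}
\item A target $u$ is drawn from $\tau$, and $m\ge1$ points $x_1,\dots,x_m$
are drawn from $P$, all independently.
\item The learner knows $P$ and $\tau$. It receives the points $x_i$ and the
labels $y_i=\sign\ip{u}{x_i}$.
\item The learner returns a unit vector $w$ and is charged $\rho_P(w,u)$.
\end{enumerate}

Say that $w$ makes a \emph{mistake} on the $i$-th example if
$y_i\ip{w}{x_i}<0$. The vectors which make no mistake form the cone
\[
K=\{w\in\R^n: y_i\ip{w}{x_i}\ge0,\ 1\le i\le m\},
\]
which almost surely has nonempty interior. Given the sample, the target has
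the law $\tau_K$ obtained by conditioning $\tau$ on $K$. The expected charge
for $w$ is therefore
\[
\psi_K(w)=\int\rho_P(w,u)\,d\tau_K(u).
\]
This function is continuous on the sphere, and we call its minimizers
\emph{optimal}. For $k\ge0$ put
\[
\Omega_m=\E\min_{\Sp^{n-1}}\psi_K,\qquad
\Omega_{m,k}=\E\min\{\psi_K(w): w\text{ makes at most $k$ mistakes}\}.
\]
Then $\Omega_m$ is the error of the best learning rule, and $\Omega_{m,0}$ is
the error of empirical risk minimization with the best possible way of
breaking ties.

Haussler, Kearns and Schapire \cite{HKS} showed that in a class of VC
dimension $n$, for any prior and any data distribution, a hypothesis drawn
from the posterior has expected error at most $2n/m$. Hence
$\Omega_m\le2n/m$. We will show that
$\liminf_m m(\Omega_{m,k}-\Omega_m)>0$ if $n\ge4$ and $P$ is not elliptical.
It follows that there is $c=c(P,\tau,k)>0$ with
\begin{equation}\label{factor}
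\Omega_{m,k}\ge(1+c)\,\Omega_m\qquad\text{for all large }m.
\end{equation}

Affine halfspaces in $\R^d$ are covered by taking $n=d+1$ and representing
$z\in\R^d$ by the direction of $(z,1)$. If $z$ has density $h$, the resulting
$P$ is elliptical exactly when $h(z)=Q(z,1)^{-(d+1)/2}$ for some positive
definite $Q$, that is, when $h$ is a multivariate Cauchy density. For $d\ge3$,
inequality (\ref{factor}) therefore holds for every other density, including
the standard Gaussian and the uniform densities on the ball and the cube.

\section{Proof of the main results}

\begin{notation}\rm
For $A\subseteq\R^n$ write $A_1=A\cap\Sp^{n-1}$. Surface measure on a sphere
of any dimension is denoted by $d\xi$, and $p$ is the density of $P$ with
respect to it. Changing the sign of a data point changes neither $K$ nor
$\rho_P$, so we may assume that $p$ is even. We extend $p$ to
$\R^n\setminus\{0\}$ with homogeneity $-n$, and $\rho_P$ and $\psi_K$ with
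homogeneity $0$ in each argument.

In the first two lemmas $d\ge3$, and $\mu=q\,d\xi$ is a nonzero finite even
measure on $\Sp^{d-1}$. It defines a norm
\[
N(z)=\int|\ip{z}{\xi}|\,d\mu(\xi).
\]
The gradient $\nabla N(z)=\int\sign\ip{z}{\xi}\,\xi\,d\mu(\xi)$ is odd and
bounded, and it is continuous for $z\neq0$. For a subspace $E$ we write
$\nabla N(E)$ for the image of $E\setminus\{0\}$. A norm is \emph{Euclidean}
if its square is a quadratic form.

For $u\in\Sp^{n-1}$ let $\mu_u$ be the measure $p\,d\xi$ on $(u^\perp)_1$. It
is finite for almost every $u$. If it is also nonzero, it defines as above a
norm $N_u$ on $u^\perp$.

We use Fubini's theorem on pairs $(x,z)$ with $x\perp z$ and on triples
$(x,x',z)$ with $x,x'\perp z$. The null sets are the same whether $z$ is
chosen first or last, since both orders give smooth positive densities on the
manifold of nondegenerate configurations.
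\end{notation}

\begin{lemma}\label{shadow}
If $\nabla N(a^\perp)$ fails to span $\R^d$ for $\mu$-almost every $a$, then
$N$ is Euclidean.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of $x\ne0$ such that $q(x/|x|)>0$ and
$\nabla N(x^\perp)$ does not span $\R^d$. It has positive measure. Since
$\ip{\nabla N(z)}{z}=N(z)$, no nonzero vector of $x^\perp$ is orthogonal to
$\nabla N(x^\perp)$. For $x\in\Gamma$ the orthogonal complement of
$\nabla N(x^\perp)$ is therefore a line $\ell(x)$, not contained in $x^\perp$.
We will show that $\ell$ is induced by a symmetric matrix, first on
hyperplanes and then on $\R^d$.

The distributional Hessian of $|\ip{\cdot}{\xi}|$ is $2\xi\xi^\top$ times
Lebesgue measure on $\xi^\perp$. Integrating over $\xi$, we find that the
distributional Hessian of $N$ is the locally integrable function
\[
H(z)=\frac{2}{|z|}\int_{(z^\perp)_1}\xi\xi^\top q(\xi)\,d\xi .
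\]
By Alexandrov's theorem the gradient of a convex function is differentiable
almost everywhere \cite[Theorem 13.51]{RW}. Here its derivative equals $H$
almost everywhere. Call $z$ \emph{good} if $\nabla N$ has derivative $H(z)$ at
$z$ and $\Gamma\cap z^\perp$ has positive measure in $z^\perp$. For almost
every $z$ which is not good, $\Gamma\cap z^\perp$ is null and $H(z)=0$.
Consequently almost every pair in $\Gamma\times\Gamma$ is orthogonal to a good
vector.

If $z$ is good, then $H(z)$ is positive semidefinite with kernel $\R z$, so
\[
G(z)=H(z)+\nabla N(z)\nabla N(z)^\top
\]
is positive definite. Let $x\in\Gamma\cap z^\perp$ and $v\in\ell(x)$. The
function $\ip{\nabla N}{v}$ vanishes on $x^\perp\setminus\{0\}$.
Differentiating it at $z$ along $x^\perp$ gives $G(z)v=H(z)v\in\R x$. Thus
\begin{equation}\label{local}
\ell(x)=\R\,G(z)^{-1}x\qquad(z\text{ good},\ x\in\Gamma\cap z^\perp).
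\end{equation}

Fix $a\in\Gamma$ with the following properties.
\begin{enumerate}
\item[(a)] $\nabla N$ is differentiable at almost every point of $a^\perp$.
\item[(b)] For almost every $x\in\Gamma$ some good $z$ is orthogonal to $a$
and $x$.
\item[(c)] For almost every $x$ there are arbitrarily small $t>0$ with
$a+tx\in\Gamma$.
\end{enumerate}
Almost every $a\in\Gamma$ qualifies, by Fubini's theorem and, for (c), the
Lebesgue density theorem on lines. By (a) and continuity, $a^\perp$ contains
points $z_1,\dots,z_{d-1}$ at which $\nabla N$ is differentiable and takes
linearly independent values. For $x$ near $a$ let $v(x)$ be the cross product
of the vectors
\[
\nabla N\Big(z_j-\frac{\ip{z_j}{x}}{\ip{a}{x}}\,a\Big),\qquad 1\le j\le d-1.
\]
The arguments lie in $x^\perp$, so $v(x)$ spans $\ell(x)$ when $x\in\Gamma$ is
near $a$. Moreover $v$ is differentiable at $a$, and $\ip{v(a)}{a}\neq0$.
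Hence
\[
V(x)=\frac{\ip{v(a)}{x}}{\ip{v(x)}{a}}\,v(x)
\]
is differentiable at $a$. Let $A$ be its derivative there.

Take $x\in\Gamma$ and $z$ as in (b) and (c). By (\ref{local}) there is a
nonzero multiple $B$ of $G(z)^{-1}$ with $Ba=v(a)$. If $x'=a+tx$ lies in
$\Gamma$ and is near $a$, then $Bx'$ and $V(x')$ both lie on $\ell(x')$. This
line is not orthogonal to $a$, and the symmetry of $B$ gives
\[
\ip{Bx'}{a}=\ip{x'}{v(a)}=\ip{V(x')}{a}.
\]
So $V(a+tx)=Bx'=V(a)+tBx$. Letting $t\to0$ we get $Ax=Bx$. Therefore
\begin{equation}\label{global}
\ell(x)=\R\,Ax\qquad\text{for almost every }x\in\Gamma.
\end{equation}
In particular $A\ne0$.

For almost every good $z$, both (\ref{local}) and (\ref{global}) hold on a set
of positive measure in $z^\perp$. This set consists of eigenvectors of
$G(z)A$. One of the finitely many eigenspaces must then contain $z^\perp$, so
$A$ agrees on $z^\perp$ with a multiple of $G(z)^{-1}$. It follows that
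$\ip{Ax}{x'}=\ip{x}{Ax'}$ for almost all $(x,x')\in\Gamma\times\Gamma$, and
hence that $A$ is symmetric. On the same subset of $z^\perp$ we have
$\ip{A\nabla N(z)}{x}=\ip{\nabla N(z)}{Ax}=0$, so $A\nabla N(z)\in\R z$.

The function $\ip{A\nabla N}{\nabla N}$ has weak gradient $2HA\nabla N$. We
have shown that this vanishes at almost every good point, and $H$ vanishes at
almost every other point. So the function equals a constant $c$ on
$\R^d\setminus\{0\}$. The range of $\nabla N$ is the unit sphere of the dual
norm $N^*$, whence $\ip{Ax}{x}=cN^*(x)^2$ for all $x$. Since $A$ is symmetric
and nonzero, $c\ne0$. Thus $N^*$ is Euclidean, and so is $N$.
\end{proof}

For a convex body $L\subset\R^d$ let $M_L(w)$ be the average of $N(w-z)$ over
$z\in L$.

\begin{lemma}\label{polytope}
If $N$ is not Euclidean, there is a bounded polytope
\[
L=\{z:t_j+\ip{z}{\xi_j}\ge0,\ 1\le j\le J\},\qquad
\xi_j\in\supp\mu,\quad t_j>0,
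\]
such that $\min_LM_L>\min_{\R^d}M_L$.
\end{lemma}

\begin{proof}
Suppose that there is none. By translation, every polytope $L$ with nonempty
interior and normals in $\supp\mu$ contains a global minimizer of $M_L$. Let
$a$ be a Lebesgue density point of $\supp\mu$. Since $\mu$-almost every point
is one, by Lemma~\ref{shadow} it suffices to prove that $\nabla N(a^\perp)$
does not span $\R^d$.

Let $T_\epsilon$ be the linear map which fixes $a^\perp$ pointwise and sends
$a$ to $\epsilon a$. We claim that for every convex body $L$ the function
\begin{equation}\label{flat}
w\mapsto\int_LN(w-T_0z)\,dz
\end{equation}
has a global minimizer in $T_0L$. This property passes to Hausdorff limits, so
we may assume that $L$ is a polytope with normals of the form $\eta_j\pm a$,
where $\eta_j\in a^\perp$. As $a$ and $-a$ are density points, there are
$\eta_{j,\epsilon}\in a^\perp$, tending to $\eta_j$ as $\epsilon\to0$, such
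that the direction of $\epsilon\eta_{j,\epsilon}\pm a$ lies in $\supp\mu$.
Replacing $\eta_j$ by $\eta_{j,\epsilon}$ gives polytopes $L_\epsilon\to L$.
The normals of $T_\epsilon L_\epsilon$ are $\epsilon\eta_{j,\epsilon}\pm a$,
so $\int_{L_\epsilon}N(w-T_\epsilon z)\,dz$ has a global minimizer in
$T_\epsilon L_\epsilon$. Any limit point of these minimizers lies in $T_0L$
and minimizes (\ref{flat}), which proves the claim.

Apply the claim to a cylinder over a convex body $D$ of $a^\perp$. It shows
that the differentiable convex function $F(w)=\int_DN(w-z)\,dz$ has a global
minimizer in $a^\perp$. If $\nabla F(0)\in\R a$, then $0$ minimizes $F$ on
$a^\perp$, hence on $\R^d$, and so $\nabla F(0)=0$.

Now let $\phi$ be any smooth function on $(a^\perp)_1$. For small $\delta>0$
the body $D$ with radial function $(1+\delta\phi)^{1/(d-1)}$ is convex. Since
$\nabla N$ is odd, polar coordinates give
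\[
\nabla F(0)=-\frac{\delta}{d-1}\int_{(a^\perp)_1}\phi(\xi)\nabla N(\xi)\,d\xi .
\]
So the last integral never equals $a$. As $\phi$ varies, it runs through the
span of $\nabla N(a^\perp)$, which is therefore a proper subspace.
\end{proof}

\begin{lemma}\label{slices}
Let $n\ge4$. If for almost every $u$ either $\mu_u=0$ or $N_u$ is Euclidean,
then $P$ is elliptical.
\end{lemma}

\begin{proof}
Let $T$ be an invertible linear map of $u^\perp$. The substitution
$\eta=T\xi/|T\xi|$ has Jacobian $|\det T||T\xi|^{-(n-1)}$, so
\[
\int_{(u^\perp)_1}|\ip{z}{\xi}|\,|T\xi|^{-n}d\xi
=c_n|\det T|^{-1}\,|(T^\top)^{-1}z|
\]
with $c_n>0$. Every Euclidean norm on $u^\perp$ has this form. An even measure
$\mu$ is determined by the function $z\mapsto\int|\ip{z}{\xi}|\,d\mu$
\cite[Section 3.5]{Schneider}. Hence, if $N_u$ is Euclidean, $Q=p^{-2/n}$
agrees almost everywhere on $u^\perp$ with a positive definite quadratic form.

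By Fubini's theorem, for almost every pair $(x,x')$ with $p(x)>0$ we then have
$p(x')>0$ and
\begin{equation}\label{parallelogram}
Q(x+x')+Q(x-x')=2Q(x)+2Q(x').
\end{equation}
So $p>0$ almost everywhere, and (\ref{parallelogram}) holds for almost all
pairs. Choose $C$ so that the part of $\{Q>C\}$ in the ball of radius $2$ has
less than half the volume of the unit ball. For almost every $x$ in the unit
ball there is then an $x'$ which satisfies (\ref{parallelogram}) and
$Q(x\pm x')\le C$. This gives $Q(x)\le C$, so $Q$ is locally integrable.
Integrating (\ref{parallelogram}) against a test function $\phi(x)$ of
integral one, we get
\[
2Q(x')=\int Q(x)\big(\phi(x-x')+\phi(x+x')-2\phi(x)\big)\,dx
\]
for almost every $x'$. The right side is smooth on $\R^n$. It is also
homogeneous of degree two, so it is a quadratic form. This form is
nonnegative, and it is definite because $Q^{-n/2}$ is integrable on the
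sphere.
\end{proof}

The next lemma describes the experiment at distance $1/m$ from the target. For
uniform data this rescaling is familiar in stochastic geometry, where it leads
to Poisson hyperplane tessellations; see \cite{KTT}. Given $u$ and $m$, write
$x\ne\pm u$ as a positive multiple of $\xi+(t/m)u$, with $\xi\in(u^\perp)_1$
and $t\in\R$. Let $\nu_m$ be the image of $mP$ under $x\mapsto(\xi,t)$. For
$z\in u^\perp$ the vector $u+z/m$ gives $x$ the label $\sign(t+\ip{z}{\xi})$.

\begin{lemma}\label{scaling}
Let $n\ge4$. For almost every $u$ the measures $\nu_m$ converge vaguely to
$\mu_u\otimes dt$. For such $u$, if $\mu_u\neq0$, then
\[
m\,\rho_P(u+w/m,\,u+z/m)\to N_u(w-z)
\]
uniformly for $w,z$ in bounded subsets of $u^\perp$.
\end{lemma}

\begin{proof}
For an orthonormal pair $(u,e)$ and $\phi\in C(\Sp^{n-1})$ put
\[
F_\phi(u,e)=\int\phi(\xi)\max\{\ip{\xi}{e},0\}\,d\mu_u(\xi).
\]
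This is an integrable function of the pair. Let $u_s=u\cos s-e\sin s$ and
$e_s=u\sin s+e\cos s$. For $0<\theta<\pi/2$, polar coordinates in the plane of
$u$ and $e$ give
\[
\int_{\{0<\ip{x}{u}<\ip{x}{e}\tan\theta\}}\phi\,dP
=\int_0^\theta F_\phi(u_s,e_s)\,ds .
\]
The flow $(u,e)\mapsto(u_s,e_s)$ preserves the uniform measure on pairs. By
Lebesgue's differentiation theorem along its orbits, the right side is
$\theta F_\phi(u,e)+o(\theta)$ for almost every pair. Using a countable dense
set of functions which contains $1$, we can choose the exceptional set
independently of $\phi$. Take $\tan\theta=\lambda/m$. Since $x-\xi\to0$
uniformly on the domain of integration, we obtain
\[
\int_{\{0<t<\lambda\ip{\xi}{e}\}}\phi(\xi)\,d\nu_m\to\lambda F_\phi(u,e).
\]
For almost every $u$ this holds for a dense set of $e\in(u^\perp)_1$, all
$\lambda>0$ and all $\phi$.

On a cap $\{\ip{\xi}{e}>1-\delta\}$ the set $\{0<t<\lambda\}$ lies between the
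above domains with parameters $\lambda$ and $\lambda/(1-\delta)$. Use a
partition of unity subordinate to such caps and let $\delta\to0$. This gives
\[
\int_{\{0<t<\lambda\}}\phi(\xi)\,d\nu_m\to\lambda\int\phi\,d\mu_u
\]
for all continuous $\phi\ge0$. Negative $t$ are covered by evenness, and
$\nu_m\{t=0\}=0$, so vague convergence follows.

Finally, $m\rho_P(u+w_m/m,u+z_m/m)$ is the $\nu_m$-measure of the region
between the graphs $t=-\ip{w_m}{\xi}$ and $t=-\ip{z_m}{\xi}$. Graphs are null
sets for $\mu_u\otimes dt$. So this measure tends to $N_u(w-z)$ whenever
$w_m\to w$ and $z_m\to z$, which is the second assertion.
\end{proof}

\begin{theorem}\label{main}
Let $P$ have a density and let $\tau$ have an almost everywhere positive
density.

(i) If $P$ is elliptical, then almost surely every optimal vector lies in the
interior of $K$. In particular $\Omega_{m,0}=\Omega_m$ for all $m$.

(ii) If $n\ge4$ and $P$ is not elliptical, then for every $k\ge0$
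\[
\liminf_{m\to\infty}\,
\Pr\{\text{every optimal vector makes more than $k$ mistakes}\}>0
\]
and $\liminf_{m\to\infty}m(\Omega_{m,k}-\Omega_m)>0$.

(iii) If $n=2$, some optimal vector lies in $K$. If $n=3$, some optimal vector
lies in $K\cup(-K)$, and $\Omega_{m,0}-\Omega_m=O(m^32^{-m/10})$.
\end{theorem}

\begin{proof}
(i) Up to sign, $P$ is the law of the direction of $Tg$, with $g$ standard
Gaussian and $T$ invertible. Then $\pi\rho_P(w,u)$ is the angle between
$T^\top w$ and $T^\top u$. After applying $T^\top$ to $K$ and $\tau$ we may
assume that $P=\sigma$.

If $w\notin\inte K$, there is a unit vector $a$ with $\ip{a}{w}\le0$ and
$\ip{a}{u}>0$ for all $u\in\inte K$. If $\ip{a}{w}<0$, we argue as in
\cite{Maurer}: the reflection of $w$ in $a^\perp$ is strictly closer than $w$
to every such $u$. If $\ip{a}{w}=0$, the angle between $w\cos s+a\sin s$ and
every such $u$ is a $1$-Lipschitz function of $s$ with negative derivative at
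$0$. In neither case is $w$ optimal.

(ii) Let $\Delta_m\ge0$ be the difference between the two minima in the
definitions of $\Omega_{m,k}$ and $\Omega_m$. Then $\Delta_m>0$ exactly when
every optimal vector makes more than $k$ mistakes. By Lemma~\ref{slices}, the
set of $u$ for which $\mu_u\ne0$ and $N_u$ is not Euclidean is not null. Fix a
target $u$ in this set which satisfies Lemma~\ref{scaling} and is a Lebesgue
point of the density of $\tau$, with positive value. We will find
$\delta=\delta(u)>0$ such that
\begin{equation}\label{goal}
\liminf_{m\to\infty}\Pr\{m\Delta_m\ge\delta\mid u\}>0 .
\end{equation}
Both assertions then follow from Fatou's lemma.

Apply Lemma~\ref{polytope} to $\mu_u$, with $d=n-1$. It gives a polytope
$L\subset u^\perp$ defined by distinct pairs $(\xi_j,t_j)$, a point $w_0$ and
$\delta>0$ with
\[
\min_LM_L\ge M_L(w_0)+4\delta .
\]
Let $R$ exceed all the $t_j$ and $\max_{z\in L}|z|$, and let $0<\eta<1$.
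Choose disjoint open neighborhoods $O_j$ of $(\xi_j,t_j)$ in
$(u^\perp)_1\times(0,R)$. Take them so small that any choice of points
$(\xi_j',t_j')\in O_j$ defines a polytope $L'$ with
\[
(1-\eta)L\subseteq L'\subseteq(1+\eta)L .
\]

In the coordinates $(\xi,t)$ the points $y_ix_i$ are independent, with law
$2\nu_m/m$ on $\{t>0\}$. Let $\mathcal{E}_m$ be the event that exactly $k+1$
of them fall in each $O_j$ and all the others have $t\ge R$. By
Lemma~\ref{scaling} and the multinomial formula,
\[
\liminf_{m\to\infty}\Pr(\mathcal{E}_m\mid u)\ge
e^{-2R\|\mu_u\|}\prod_{j=1}^J
\frac{\big(2(\mu_u\otimes dt)(O_j)\big)^{k+1}}{(k+1)!},
\]
where $\|\mu_u\|$ is the total mass. This is positive because
$\xi_j\in\supp\mu_u$.

Suppose that $\mathcal{E}_m$ occurs. Let $\alpha u+w/m$, with $w\in u^\perp$,
be a nonzero vector which makes at most $k$ mistakes. Then each $O_j$ contains
a sample point with $\alpha t_j'+\ip{w}{\xi_j'}\ge0$. If $\alpha\le0$, then
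$w$ is a recession direction of the bounded polytope $L'$, which forces $w=0$
and then $\alpha=0$. So $\alpha>0$, and after scaling the vector is $u+w/m$
with $w\in(1+\eta)L$. Conversely, $u+w/m$ makes no mistake if
$w\in(1-\eta)L$. In particular $K$ is the cone over $u+L_m/m$, where
$(1-\eta)L\subseteq L_m\subseteq(1+\eta)L$.

In the chart $z\mapsto(u+z/m)/|u+z/m|$ the measure $\sigma$ has density
proportional to $(1+|z|^2/m^2)^{-n/2}$. As $u$ is a Lebesgue point with
positive value, $\tau_K$ is in this chart within total variation distance
$O(\eta)+o(1)$ of the uniform distribution on $L$. With Lemma~\ref{scaling}
this gives
\[
|m\,\psi_K(u+w/m)-M_L(w)|\le C\eta+o(1),\qquad w\in 2L\cup\{w_0\},
\]
uniformly on $\mathcal{E}_m$, with $C$ independent of $\eta$ and $m$. Choose
$\eta$ so small that $C\eta<\delta$ and
$\min_{(1+\eta)L}M_L\ge\min_LM_L-\delta$. For large $m$ we then have
$m\Delta_m\ge\delta$ on $\mathcal{E}_m$, which proves (\ref{goal}).

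(iii) We use the following fact. If a ray divides an open planar sector of
angle at most $\pi$ into two parts, then an open half-plane which contains the
ray, and has the apex on its boundary, contains one of the parts. For $n=2$,
let $w$ be the median of $\tau_K$ on the arc $K_1$. By this fact, $w$ gives
almost every $x$ a label of posterior probability at least $1/2$, so it is
optimal.

Let $n=3$ and $w\notin K\cup(-K)$. The projection of $\inte K$ onto $w^\perp$
is an open sector of angle at most $\pi$. Choose a unit vector $e$ in this
sector such that the plane of $w$ and $e$ bisects $\tau_K$. Put
$w_s=w\cos s+e\sin s$ and $e_s=-w\sin s+e\cos s$. The plane meets $K_1$ in an
arc $\{w_s:s_0\le s\le s_1\}$ with $0<s_0<s_1<\pi$.

Suppose that $\ip{x}{w}<0<\ip{x}{w_{s_0}}$. Then $\ip{x}{w_s}=0$ and
$\ip{x}{e_s}>0$ for some $s\in(0,s_0)$. Since $w_s\notin K\cup(-K)$, the
projection of $\inte K$ onto $w_s^\perp$ is again an open sector of angle at
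most $\pi$. It contains $e_s$, and the ray through $e_s$ bisects the projected
measure. Hence $\tau_K\{u:\ip{x}{u}>0\}\ge1/2$. The same argument applies to
$-x$. So wherever $w$ and $w_{s_0}$ disagree, the label given by $w_{s_0}$ is
at least as likely to be right, and $\psi_K(w_{s_0})\le\psi_K(w)$.

If no optimal vector lies in $K$, it follows that an optimal $w$ lies in $-K$.
Since $\psi_K(w)+\psi_K(-w)=1$, we have $\psi_K(-w)\ge1/2$. So $K_1$ has
$\rho_P$-diameter at least $1/2$, and some interior point of $K$ has distance
more than $1/5$ from the target. In a class of VC dimension $n$, for $m\ge n$,
the probability that some consistent hypothesis has error above $\epsilon$ is
at most $2(2em/n)^n2^{-\epsilon m/2}$ \cite{BEHW}. Since $0\le\psi_K\le1$, the
last assertion follows with $n=3$ and $\epsilon=1/5$.
\end{proof}

The event used in the proof of (ii) may have very small probability. The next
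theorem shows that the optimal vector can be wrong on the whole sample, and
that in high dimension many mistakes can be the typical outcome.

\begin{theorem}\label{examples}
Let $\tau=\sigma$.

(i) For every $n\ge3$ there is a positive continuous data density such that,
for every $m\ge n$, with positive probability every optimal vector makes a
mistake on all $m$ examples.

(ii) There are absolute constants $c,C>0$ with the following property. If $n$
is a multiple of $4$ and $m\ge Cn$, there is a positive continuous data
density for which, with probability at least $1-3e^{-cn}$, every optimal
vector makes at least $cn$ mistakes.
\end{theorem}

\begin{proof}
(i) Let $e_1,\dots,e_n$ be the standard basis and $\mathbf1=\sum_je_j$. Let
$a_j$ be the unit vector in the direction of $t\mathbf1-e_j$, and let $\beta$
be the proportion of the spherical positive orthant on which $\ip{u}{a_j}>0$.
For $t=1/n$ we have
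\[
\beta=\E\,F\Big(\frac{|g_2|+\dots+|g_n|}{n-1}\Big)>\E\,F(|g_2|)=\frac12 .
\]
Here the $g_j$ are independent standard Gaussians, and $F$ is the distribution
function of $|g_1|$, which is strictly concave on $[0,\infty)$. By continuity
we can fix $0<t<1/n$ with $\beta>1/2$.

Let $W$ be the set of unit vectors $w$ with $\ip{w}{a_j}\ge0$ for all $j$,
that is, with $w_j\le t\ip{w}{\mathbf1}$. Summing over $j$ gives
$\ip{w}{\mathbf1}\le0$, and equality would force $w=0$. So all coordinates are
strictly negative on the compact set $W$. Also $\ip{-\mathbf1}{a_j}>0$ for all
$j$.

Let $P=\eta\sigma+\frac{1-\eta}{n}\sum_jP_j$, where $P_j$ has a continuous
density supported within distance $\eta$ of $a_j$. Consider the event that
every $y_ix_i$ is within $\eta$ of a basis vector and that all basis vectors
occur. It has positive probability for $m\ge n$. The following estimates hold
as $\eta\to0$, uniformly on this event and in $m$. Every point in the support
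of $P_j$ has the label $+1$ with posterior probability $\beta+o(1)$. Hence
$\psi_K(-\mathbf1)=1-\beta+o(1)$. If a unit vector $w$ has
$\ip{w}{a_j}<-\eta$ for some $j$, then
\[
\psi_K(w)\ge1-\beta+\frac{2\beta-1}{n}-o(1),
\]
so $w$ is not optimal. All optimal vectors are therefore within $o(1)$ of $W$.
For small $\eta$ they have negative inner product with every $y_ix_i$.

(ii) Fix a distribution $P_0$ with an even density on $\Sp^3$ which is not
elliptical. By Theorem~\ref{main} there are $\gamma\in(0,1]$ and $m_0\ge1$
such that, for every sample size at least $m_0$, with probability at least
$\gamma$ every optimal vector for $P_0$ makes a mistake.

Write $\R^n$ as an orthogonal sum of $b=n/4$ copies of $\R^4$, called blocks.
Generate $X$ by choosing a block uniformly and drawing a point in it from
$P_0$. Let $P_\epsilon$ be the law of the direction of $X+\epsilon g$, where
$g$ is an independent standard Gaussian vector in $\R^n$. It has a positive
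continuous density. We couple the experiments for all $\epsilon$ by using the
same target and the same pairs $(X_i,g_i)$.

The directions of the $b$ components of the target are independent and
uniform. Given the blocks of the $X_i$, these points and their labels thus
define $b$ independent experiments in $\R^4$. Let $K^{(j)}$ and $\psi_j$ be
the cone and the error function of the $j$-th experiment. Call block $j$
\emph{bad} if no minimizer of $\psi_j$ lies in $K^{(j)}$. We claim that almost
surely, for all sufficiently small $\epsilon$, every optimal vector for
$P_\epsilon$ makes a mistake in each bad block.

As $\epsilon\to0$ the labels stabilize, and the posterior converges in total
variation to $\sigma$ conditioned on $\prod_jK^{(j)}$. The probability that
the term $\epsilon g$ changes the true label of a test point tends to zero.
For a unit vector $w$, the variable $\ip{w}{g}$ is standard Gaussian and
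independent of $X$. The same is true of $\ip{g'}{X}$, where $g'$ is standard
Gaussian in the block of $X$. Writing $w^{(j)}$ for the components of $w$, we
therefore have, uniformly over unit vectors $w$,
\[
\psi_K(w)=\frac1b\sum_{j=1}^b\E_{g'}\,\psi_j(w^{(j)}+\epsilon g')+o(1).
\]
Compare with a fixed vector whose components minimize the $\psi_j$. For
optimal vectors $w_\epsilon$ this gives
$\E_{g'}\psi_j(w_\epsilon^{(j)}+\epsilon g')\to\min\psi_j$ for each $j$.

In a bad block $\psi_j$ is not constant. Hence
$|w_\epsilon^{(j)}|/\epsilon\to\infty$, since otherwise the direction of
$w_\epsilon^{(j)}+\epsilon g'$ would converge along a subsequence to a law of
full support. The direction of $w_\epsilon^{(j)}$ then approaches the set of
minimizers of $\psi_j$, which is compact and disjoint from $K^{(j)}$. So there
is $\kappa>0$ such that, for small $\epsilon$, some example of the block
satisfies
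\[
y_i\ip{w_\epsilon}{X_i+\epsilon g_i}
\le-\kappa|w_\epsilon^{(j)}|+\epsilon|g_i|<0 .
\]
This proves the claim.

Let $m\ge16m_0b$. By Hoeffding's inequality, a given set of at least $b/2$
blocks receives fewer than $m_0b$ examples with probability at most
$e^{-m/8}$. So, except with probability $2^be^{-m/8}\le e^{-b}$, at least
$b/2$ blocks receive at least $m_0$ examples each. By Chernoff's bound, at
least $\gamma b/4$ of them are then bad, except with probability
$e^{-\gamma b/16}$. The assertion follows with $c=\gamma/64$, $C=4m_0$ and
$P=P_\epsilon$ for sufficiently small $\epsilon$.
\end{proof}

\textbf{Remark.} The constant in (\ref{factor}) comes from a compactness
argument, and we have no numerical estimate for it. The density in
Theorem~\ref{examples}(ii) depends on $m$, while the one in
Theorem~\ref{main} is fixed. The assumption that $P$ has a density cannot
simply be omitted from Theorem~\ref{main}. If $P$ is concentrated on the basis
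vectors, the learner can choose the more probable sign in each coordinate
separately, and this optimal choice fits the sample.

\begin{thebibliography}{99}

\bibitem{BFS} C. Ben\'itez, M. Fern\'andez and M. L. Soriano, Location of the
Fermat--Torricelli medians of three points, \emph{Trans. Amer. Math. Soc.} 354
(2002), 5027--5038.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth,
Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM} 36 (1989),
929--965.

\bibitem{BTG} A. Buhot, J.-M. Torres Moreno and M. B. Gordon, Finite size
scaling of the Bayesian perceptron, \emph{Phys. Rev. E} 55 (1997);
arXiv:cond-mat/9703183.

\bibitem{Durier} R. Durier, The Fermat--Weber problem and inner-product
spaces, \emph{J. Approx. Theory} 78 (1994), 161--173.

\bibitem{HKS} D. Haussler, M. Kearns and R. E. Schapire, Bounds on the sample
complexity of Bayesian learning using information theory and the VC dimension,
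\emph{Machine Learning} 14 (1994), 83--113.

\bibitem{HGC} R. Herbrich, T. Graepel and C. Campbell, Bayes point machines,
\emph{J. Mach. Learn. Res.} 1 (2001), 245--279.

\bibitem{IMN} S. Ivanov, D. Mamaev and A. Nordskova, Local Blaschke--Kakutani
ellipsoid characterization and Banach's isometric subspaces problem, arXiv
preprint, 2023.

\bibitem{KTT} Z. Kabluchko, D. Temesvari and C. Th\"ale, A new approach to
weak convergence of random cones and polytopes, \emph{Canad. J. Math.} 73
(2021).

\bibitem{Kakutani} S. Kakutani, Some characterizations of Euclidean space,
\emph{Japan. J. Math.} 16 (1939), 93--97.

\bibitem{Maurer} A. Maurer, An optimization problem on the sphere,
arXiv:0805.2362, 2008.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis},
Springer, 1998.

\bibitem{Rujan} P. Ruj\'an, Playing billiards in version space, \emph{Neural
Computation} 9 (1997), 99--122.

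\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski
Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Watkin} T. L. H. Watkin, Optimal learning with a neural network,
\emph{Europhys. Lett.} 21 (1993), 871--876.

\bibitem{WH} R. E. Wendell and A. P. Hurter, Location theory, dominance, and
convexity, \emph{Operations Research} 21 (1973), 314--320.

\end{thebibliography}

\end{document}
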